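# Three Actions Are Necessary and Sufficient to Witness the Carey–Lee–Evans Criterion for Value of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation is material if withholding it lowers the best attainable expected utility. Carey, Lee and Evans gave conditions on a possibly insoluble graph under which each observation is material in some model. The domains of their model grow as a tower of exponentials, whose height depends on the graph. We show that under their conditions, and under a weaker local one, no growth is needed. For a utility in $[0,1]$, three actions per decision and 24 values per chance variable yield a value of information of at least $1/384$. A value of $1-\varepsilon$ is attainable with domain sizes that depend on $\varepsilon$ alone.

We also prove lower bounds within the same class of graphs. In one graph, the observing decision needs three actions for the value to be positive, and $\varepsilon^{-2}$ actions for it to reach $1-\varepsilon$. In a family of graphs, limiting unobserved variables to three values forces the value to tend to zero.

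## 1 Introduction

To show that a causal graph allows an observation to matter, one exhibits a *witness*: a decision problem with that graph in which the observation has positive value. Consider the graph

$$\mathcal G_0:\qquad Z\to W\leftarrow U\to Y,\qquad Z\to B\leftarrow W,\qquad Z\to X\leftarrow B,\qquad X\to Y,$$

with decisions $B,X$ and outcome $Y$. Let $U$ and $Z$ be fair coins. The sensor $W$ equals $U$ if $Z=1$, and is an independent coin otherwise. The decision $B$ sends one bit to $X$, who either guesses $U$ or abstains. A correct guess earns $1$, a wrong guess $0$, and abstention $2/3$.

If $X$ observes $Z$, it can abstain exactly when the sensor is broken, and earn $5/6$. Otherwise a deterministic rule can use only two of the three actions, and the best reward is $3/4$. So $Z$ is material for $X$, with a value of information of $1/12$.

Materiality is used to assess whether an agent has an incentive to respond to a sensitive attribute, or to an overseer's instruction (Everitt et al., 2021). In such uses, the kind of witness matters. If a graph admits materiality only with enormous domains, or only by a negligible margin, then it tells us little about a system with a handful of actions.

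Complete graphical criteria are known for a single decision (Lee and Bareinboim, 2020; Everitt et al., 2021), and for chance observations in soluble graphs, where relevant past information is remembered (van Merwijk et al., 2022). Carey, Lee and Evans (2024), henceforth CLE, proved a sufficient condition that does not assume solubility. Their witness gains one level of exponentiation at each fork of a path, and comes with no graph-independent bound on the value of information.

How far can such a witness be improved? For the graphs that satisfy CLE's conditions, and utilities in $[0,1]$, we obtain the following answers.

| Goal | Sufficient in every graph | Necessary in the worst case |
|---|---|---|
| Positive value | 3 actions | 3 actions |
| Value bounded away from 0 | 3 actions, 24 chance values | 3 actions, 4 chance values |
| Value at least $1-\varepsilon$ | $(1/\varepsilon)^{O(\min\{d,\,\varepsilon^{-2}\})}$ values | $\varepsilon^{-2}$ actions |

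Here $d$ is the number of observations available to the decision in question. The upper bounds need only two paths to the outcome, whereas CLE assume one for every observation in the graph.

Section 2 fixes notation, and Section 3 reviews earlier constructions. Section 4 builds the small witnesses. Section 5 proves the lower bounds, and Section 6 concludes. Two longer proofs appear in the appendices.

## 2 Setup

### 2.1 Modelling decision problems

A *scoped graph* is a finite directed acyclic graph whose vertices are *decisions* and *chance vertices*. The parents $\mathbf C_X$ of a decision $X$ are its *contexts*. One chance vertex $Y$, which is not a context, is the *outcome*. Ancestors and descendants of a vertex include the vertex itself.

A *model* gives each vertex a finite domain, with $Y\in[0,1]$. It also gives each chance vertex a distribution conditional on its parents, some of which it may ignore. Equivalently, it is a structural causal model (SCM) with independent noise at each chance vertex. We replace each bidirected edge by an explicit common parent. This preserves d-separation, and means that our size bounds also cover latent confounders.

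A *policy* gives each decision a distribution conditional on its contexts. Expected utility is multilinear in these distributions, so some deterministic policy is optimal.

Fix a decision $X$ and a context $Z\in\mathbf C_X$. Let $\mu^*$ be the maximum of $\mathbb E[Y]$ over all policies. Let $\mu^-$ be the maximum over *reduced* policies, in which the rule for $X$ does not read $Z$. The *value of information* (VoI) is $\mu^*-\mu^-$, and $Z$ is *material* for $X$ if this is positive.

Non-ancestors of $Y$ affect neither maximum. We delete them, and assume from now on that **every vertex is an ancestor of $Y$**.

### 2.2 Links

An interior vertex of a path is a *collider* ($\to V\leftarrow$), a *fork* ($\leftarrow V\to$), or a *chain vertex*.

**Definition 1 (Links).** A vertex is *hidden* if it is not a decision, a context, or $Y$. A *link* is a path from a chance vertex to $Y$ whose forks and chain vertices are all hidden. Its first vertex is said to be *linked*. We allow length zero, so $Y$ is linked. A chance context of a decision is *private* if it is a context of no other decision.

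Every collider on a link is a chance vertex. Indeed, its neighbour towards $Y$ is a parent of it, hence a fork or chain vertex, and hidden vertices have no decision children.

## 3 Review of constructions for materiality

Let $\mathbf X$ be the set of decisions, and write $\mathbf C_{\mathbf X'}$ for the contexts of the decisions in $\mathbf X'$. The closure $\lceil\mathbf W\rceil$ is obtained from $\mathbf W$ by repeatedly adding any decision whose contexts are all present. Put

$$\mathbf K_Z=\big\lceil(\mathbf X\cup\mathbf C_{\mathbf X\setminus\{Z\}})\setminus\{Z\}\big\rceil .$$

CLE's Theorem 8 assumes that, for **every** decision $X$ and **every** $Z\in\mathbf C_X$:

- **(A)** $X$ is an ancestor of $Y$;
- **(B)** $Z$ is d-connected to $Y$ given $\{X\}\cup\mathbf C_X\setminus\{Z\}$;
- **(C)** a new parent $\pi_X$ of $X$ is d-connected to $Y$ given $\mathbf K_Z$.

It concludes that each context is material for its decision in some model. Under (A), deleting non-ancestors of $Y$ removes no decision, no context, and no vertex of the active paths in (B) and (C).

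The single-decision witnesses of Lee and Bareinboim (2020) and Everitt et al. (2021) put a random bit at each fork of an active path, and an XOR at each collider. With several decisions this can fail, because another decision may do the decoding on behalf of $X$. Van Merwijk et al. (2022) address this in soluble graphs by using one variable to index a random table. CLE nest such tables, each fork indexing the next, which produces the tower. They also keep the other contexts of $X$ too small to carry $Z$. In their Section 5.2, they identify the *superimposition* of $Z$ on other decisions as an obstacle to further progress.

We keep the XOR chain, and CLE's idea of limiting capacity. However, we allow the other contexts of $X$ to be jointly far larger than $Z$. We prevent superimposition by giving each of them a job that uses its entire capacity. For values near $1$, we also use the manipulation-detection polynomial of Cramer et al. (2008), and a standard Fourier estimate of Littlewood–Offord type (see Halász, 1977).

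Berker et al. (2026) study a related extremal question. They fix an extensive-form problem and maximise a ratio of values over payoffs. Here only the graph is fixed, and the domains are the resource being measured.

## 4 Main result

### 4.1 Theorem statements and proof overview

**Definition 2 (Two-link condition).** An edge $Z\to X$ into a decision satisfies the *two-link condition* if both of the following hold.

1. Either $Z$ is a linked chance vertex, and we put $A=Z$, or $Z$ is a decision with a linked private context $A$.
2. There is a linked vertex $T$, which is not hidden, such that either
   - **(i)** some directed path from $X$ to $T$ has only hidden interior vertices, or
   - **(ii)** $T$ is a private context of $X$.

In case (i) we may have $T=Y$, and in case (ii) we may have $T=A$.

**Lemma 3.** *If a graph satisfies (A)–(C), then every edge into a decision satisfies the two-link condition.*

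**Theorem 4 (Three actions).** *If $Z\to X$ satisfies the two-link condition, then there is a model with binary $Y$, at most 3 actions per decision, and at most 24 values per chance vertex, in which the VoI of $Z$ for $X$ is at least $1/384$.*

**Theorem 5 (Nearly maximal value).** *There is an absolute constant $c$ with the following property. Let $Z\to X$ satisfy the two-link condition, let $d=|\mathbf C_X|$, and let $0<\varepsilon\le1/2$. Then there is a model with binary $Y$ and all domains of size at most $(1/\varepsilon)^{c\min\{d,\varepsilon^{-2}\}}$, in which $\mu^*=1$ and $\mu^-\le\varepsilon$.*

The proofs do not use CLE's theorem. Section 4.2 selects a minimal set of vertices through which the colliders of the two links can report to $Y$. Section 4.3 defines an SCM on this set, and shows that signalling $Z$ to $X$ destroys part of the report. Sections 4.4 and 4.5 choose rewards that make this loss unprofitable.

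### 4.2 The links and the relay set

We begin by obtaining the links. The argument for a private context is that of CLE's Lemma 9.

*Proof of Lemma 3.* Let $Z\in\mathbf C_X$. The set $\mathbf K_Z$ contains $X$ and all its contexts other than $Z$. So the active path in (C) begins $\pi_X\to X\leftarrow Z$, and $Z\notin\mathbf K_Z$.

If $Z$ is a chance vertex, then $\mathbf K_Z$ contains all decisions and all other contexts, so the rest of the path is a link. Thus every chance context is linked.

If $Z$ is a decision, then by closure some context of $Z$ lies outside $\mathbf K_Z$. That context is neither a decision nor a context of another decision. Thus every decision that is a context has a linked private context. This proves part 1. It also proves 2(ii) when $X$ has a decision child.

If $X$ has no decision child, follow a directed path from $X$ to $Y$, and let $T$ be its first non-hidden vertex after $X$. The predecessor of $T$ has no decision child, so $T$ is $Y$ or a chance context. This proves 2(i). ∎

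Now fix $A$ and $T$, one of the cases (i) and (ii), and a link from each of $A$ and $T$. The links may overlap arbitrarily.

The *holders* of a link are its colliders, together with its first vertex if the first edge points into that vertex. Since $Y$ has no children, a link has equally many holders and forks. They alternate, starting with a holder.

The *terminals* are the holders of both links, the vertices $X$ and $Y$, the vertex $Z$ if it is a decision, and the vertex $T$ in case (i). Let the *relay set* $S$ be inclusion-minimal subject to two requirements:

- $S$ contains all terminals;
- every vertex of $S$ has a directed path to $Y$ within $S$.

The whole vertex set meets these requirements, so $S$ exists. For each $V\in S\setminus\{Y\}$, choose a child $\mathrm{next}(V)\in S$. These edges form a tree directed towards $Y$.

Let $B_1,\dots,B_k$ be the parents of $X$ in $S\setminus\{Z\}$, in topological order. Possibly $k=0$. By minimality, each is the only way out for some holder.

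**Lemma 6 (Bottlenecks).** *There are distinct holders $H_1,\dots,H_k$ such that every directed path in $S$ from $H_i$ to $Y$, or to some $B_j$ with $j\neq i$, contains $B_i$.*

*Proof.* If $B_i$ is a holder, take $H_i=B_i$. Otherwise $B_i$ is not a terminal. The vertices that reach $Y$ within $S\setminus\{B_i\}$ form a smaller set meeting the second requirement, so this set omits some terminal $H_i$. Every directed path in $S$ from $H_i$ to $Y$ therefore contains $B_i$.

In particular, $H_i$ is a proper ancestor of $X$. So it is not $X$, $Y$, or the vertex $T$ of case (i). Nor is it $Z$, since the edge $Z\to X$ followed by a path from $X$ to $Y$ avoids $B_i$. Hence $H_i$ is a holder.

A path in $S$ from $H_i$ to $B_j$ that avoided $B_i$ would extend through $X$ to $Y$, still avoiding $B_i$, which is impossible. Finally, suppose $H_i=H_j$ with $i<j$. A directed path in $S$ from this vertex to $B_i$ exists, and avoids the later vertex $B_j$. This contradicts what we just proved. ∎

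### 4.3 The relay SCM

The vertices $A$ and $T$ will each hold a *dial*, which sets the distribution of some noise. The links deliver this noise to $Y$ in encrypted form. To decrypt it, $Y$ needs the sum of certain *shares*, one at each holder.

The value of a chance vertex is a tuple of *registers*, and a vertex with no registers is constant. The exception is $Y$, which computes its registers internally and outputs one bit.

**Definition 7 (Relay SCM).** Fix a finite abelian group $\Gamma$.

*Dials.* The vertex $A$ draws and stores a value $\alpha$.

- In case (i), a function of the action of $X$ is copied along the hidden path to $T$. From this copy and a fresh coin, $T$ computes and stores $\beta$. We put $w_0=0$.
- In case (ii), $T$ independently draws and stores $\beta$ and a uniform $w_0\in\Gamma$.

*Links.* Let $\xi_1=\xi_1(\alpha,\rho_1)$ and $\xi_2=\xi_2(\beta,\rho_2)$ be elements of $\Gamma$, where $\rho_1,\rho_2$ are fresh noise. The input $u_0$ is $\xi_1$ for the link from $A$, and $\xi_2+w_0$ for the link from $T$. Each link has its own registers, as follows.

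- If the link begins with an outgoing edge, its second vertex draws the noise and computes $u_0$. Otherwise its first vertex does so.
- The $j$th fork stores a fresh uniform $u_j\in\Gamma$.
- A chain vertex stores the value arriving along the link, or $u_0$ if it computed $u_0$ itself.

The $j$th holder thus has access to $u_{j-1}$ and $u_j$, and its *share* is $u_j-u_{j-1}$. The last $u_j$, or $u_0$ if there are no forks, reaches $Y$. We call these link registers *sealed*; they occur only at hidden vertices. All other registers, and all actions, are *open*.

*Relays.* Each $V\in S$ has a relay register $R_V$. If $V$ is a chance vertex, then

$$R_V=\sum_{P:\ \mathrm{next}(P)=V}R_P\;+\;(\text{sum of the shares held at }V).\tag{1}$$

If $V$ is a decision, $R_V$ is determined by its action. Unless $V$ is $Z$ or a descendant of $X$, that action is exactly $R_V\in\Gamma$. Decisions outside $S$ have a single action.

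*Optional features.* Two features may be added, both confined to descendants of $X$.

- Relay registers may take an extra value $\bot$, meaning "abstain", which is absorbing in (1). In case (i), $T$ may override (1) with $\bot$, depending on $\beta$.
- A *payload* register may be placed on the tree path from $X$ to $Y$. Chance vertices copy it, and decisions choose it as part of their action.

*Outcome.* If $R_Y\ne\bot$, then $Y$ adds the values delivered by the two links and subtracts $R_Y$. By telescoping, the result is

$$D=\xi_1+\xi_2+\Delta,\qquad \Delta=w_0+\sum(\text{all shares})-R_Y.\tag{2}$$

The distribution of $Y$ depends only on whether $R_Y=\bot$, on $D$, and on the payload.

A decision *relays honestly* if it follows (1), with $X$ also adding $w_0$. If all decisions in $S$ do so and there is no abstention, then $\Delta=0$.

**Lemma 8 (Uniform shares).** *Fix a deterministic policy. The open values are functions of the shares, $\alpha$, and the dial draws at $T$, meaning the coin in case (i) and $(\beta,w_0)$ in case (ii). The shares are independent and uniform, and are jointly independent of these draws, $\alpha$, $\rho_1$ and $\rho_2$.*

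*Proof.* Decisions see no sealed registers, and chance vertices use them in open registers only through shares. The first claim follows by induction in topological order.

Now fix $\alpha,\rho_1,\rho_2$ and the dial draws at $T$. The shares then determine $\beta$, hence the inputs of both links, and hence all fork values by successive addition. So the map from fork values to shares is injective. There are equally many forks and shares, so it is a bijection, and preserves the uniform distribution. ∎

Choose one share $w_i$ held at each $H_i$. Write $w=(w_1,\dots,w_k)$ and $b=(R_{B_1},\dots,R_{B_k})$, and let $x$ be the action of $X$. The next lemma describes everything that a reduced policy can do.

**Lemma 9 (Boxes).** *Fix a deterministic reduced policy, and fix all shares other than $w_1,\dots,w_k$.*

1. *The vector $b$ is a function of $(\alpha,w)$. Each set $Q(\alpha,b)=\{w: (\alpha,w)\text{ produces }b\}$ is a* box, *that is, a product of subsets of $\Gamma$.*
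2. *The action $x$ is a function of $b$ in case (i), and of $(b,\beta,w_0)$ in case (ii).*
3. *The register $R_Y$ and the payload at $Y$ are functions of $(\alpha,b,x)$, together with the coin in case (i).*

*Proof.* In case (i), the coin affects only descendants of $T$, and so affects no $B_i$. In case (ii), $T$ is private, so $(\beta,w_0)$ affects other open values only through $x$.

Clamp the registers $R_{B_i}$ and the action of $X$ to arbitrary values $b$ and $x$. Compute all remaining open values from their equations. Those outside $S$ are constants, dial draws, or copies of a function of $x$, so they do not depend on $w$. Hence the influence of $w_i$ can spread only along directed paths in $S$ that start at $H_i$, and it stops at any clamped value.

By Lemma 6, this influence reaches neither $Y$ nor the equation of any $B_j$ with $j\ne i$. This proves part 3. It also shows that the equation at $B_j$ returns a value of the form $f_j(\alpha,w_j,b_1,\dots,b_{j-1})$. The unclamped model produces $b$ exactly when

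$$f_j(\alpha,w_j,b_1,\dots,b_{j-1})=b_j\quad\text{for every }j.$$

For fixed $(\alpha,b)$, each of these conditions involves one coordinate of $w$. This proves part 1.

For part 2, the parents of $X$ are not hidden and are not descendants of $X$. The vertex $A$ either equals $Z$ or is private to $Z$. So the only registers that a reduced rule for $X$ can read are $b$ and, in case (ii), $(\beta,w_0)$. ∎

By Lemmas 8 and 9,

$$P(b\mid\alpha)=|Q(\alpha,b)|\,/\,|\Gamma|^k.\tag{3}$$

Given $(\alpha,b)$, the vector $w$ is uniform on $Q(\alpha,b)$, and independent of the dial draws at $T$. Thus $b$ can carry information about $\alpha$ only if some boxes contain several points. On such a box the sum of the shares varies, while $R_Y$ does not.

### 4.4 Proving materiality with three actions

We now prove Theorem 4. Take $\Gamma=\mathbb Z_2$, with abstention and no payload. Let $\alpha$ be uniform on $\{1,\tfrac12\}$. The dial $\beta$ will lie in $[0,1]$. Choose the noise so that, given the dials,

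$$\mathbb E(-1)^{\xi_1}=\alpha,\qquad \mathbb E(-1)^{\xi_2}=\beta.$$

Define the *score* to be $0$ if $R_Y=\bot$, and $(-1)^D-\tfrac13$ otherwise. Let $Y=1$ with probability $(\text{score}+\tfrac43)/2$. By (2) and Lemma 8, the expected score given the shares and open values is

$$0\ \text{ if }R_Y=\bot,\qquad(-1)^\Delta\alpha\beta-\tfrac13\ \text{ otherwise}.\tag{4}$$

Decisions in $S$ that are proper descendants of $X$ have actions $\{0,1,\bot\}$. If $Z$ is a decision, it has actions $\{0,1,0^*\}$, where the *flagged* action $0^*$ has relay value $0$.

In the policies that use the edge $Z\to X$, such a decision $Z$ relays honestly, and flags whenever $\alpha=\tfrac12$ and $R_Z=0$. We say that $X$ is *warned* if it sees this flag, or if $Z=A$ and $\alpha=\tfrac12$.

To bound a deterministic reduced policy, we condition on the shares fixed in Lemma 9. If $|Q(\alpha,b)|>1$, then some side of the box is all of $\mathbb Z_2$. Given $(\alpha,b)$ and the dial draws at $T$, either $R_Y=\bot$ or $\Delta$ is uniform. So by (3) and (4):

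> $(\ast)$ Pairs $(\alpha,b)$ whose box is not a singleton contribute at most $0$ to the expected score. Every other pair has probability $2^{-k-1}$.

#### 4.4.1 Case (i): $X$ controls the second dial

Here $X$ chooses between two experiments, and the better one depends on $\alpha$. Give $X$ the actions $\{0,1,0^*\}$, and copy to $T$ the bit that says whether $X$ flagged.

- If $X$ did not flag, then $\beta=\tfrac34$.
- If $X$ flagged, then $\beta$ is uniform on $\{0,1\}$, and $T$ sets $R_T=\bot$ when $\beta=0$.

The mean of $\max\{\alpha\beta-\tfrac13,0\}$ over the coin is as follows.

| | no flag | flag |
|---|---|---|
| $\alpha=1$ | $5/12$ | $1/3$ |
| $\alpha=1/2$ | $1/24$ | $1/12$ |
| average | $11/48$ | $10/48$ |

*Without the edge.* The flag is a function of $b$. By (4), a pair $(\alpha,b)$ with a singleton box earns at most the corresponding table entry. All entries are nonnegative. So by $(\ast)$, each $b$ contributes at most $2^{-k}$ times a column average, and the expected score is at most $11/48$.

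*With the edge.* Let all decisions relay honestly, which attains the table entries. Let $X$ flag when it is warned and $R_X=0$. The registers $R_X$ and, if $Z$ is a decision, $R_Z$ are sums of subsets of the shares. They therefore vanish together with probability at least $1/4$, independently of $\alpha$. The expected score is at least

$$\tfrac{11}{48}+\tfrac12\cdot\tfrac14\cdot\left(\tfrac1{12}-\tfrac1{24}\right)=\tfrac{11}{48}+\tfrac1{192}.$$

Differences in $\mathbb E[Y]$ are half the differences in score, so the VoI is at least $1/384$.

#### 4.4.2 Case (ii): $X$ observes the second dial

Here $X$ must decide whether the two dials jointly justify a guess. Let $\beta$ be uniform on $\{1,\tfrac12,0\}$, and give $X$ the actions $\{0,1,\bot\}$.

The *baseline* behaviour abstains if $\beta=0$, and achieves $\Delta=0$ otherwise. Its scores are below, and average $11/72$.

| | $\beta=1$ | $\beta=1/2$ | $\beta=0$ |
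|---|---|---|---|
| $\alpha=1$ | $2/3$ | $1/6$ | $0$ |
| $\alpha=1/2$ | $1/6$ | $-1/12$ | $0$ |

*Without the edge.* Fix $b$. Then $x$ is a function of $(\beta,w_0)$ with at most three values. If $Q(\alpha,b)$ is a singleton, Lemma 9 gives a value $\gamma(\alpha,x)\in\{0,1,\bot\}$ such that $R_Y=\bot$ when $\gamma=\bot$, and $\Delta=w_0-\gamma$ otherwise. For other $\alpha$, put $\gamma(\alpha,\cdot)=\bot$. By $(\ast)$, it suffices to show that no such functions $x,\gamma$ beat the baseline on the twelve equally likely triples $(\alpha,\beta,w_0)$.

Departing from the baseline gains at most $1/12$ on each of the two triples with $\alpha=\beta=\tfrac12$. On any other triple, it loses at least $1/6$. So an improvement must agree with the baseline on the other ten.

In that event $\gamma(1,\cdot)$ takes all three values, and is a bijection. Hence $x(1,w_0)=x(\tfrac12,w_0)$ for each $w_0$. Agreement at $(\tfrac12,1,w_0)$ now forces agreement at $(\tfrac12,\tfrac12,w_0)$, and there is no gain. The expected score is therefore at most $11/72$.

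*With the edge.* Let all decisions relay honestly, except that $X$ abstains if $\beta=0$, or if $\beta=\tfrac12$ and it is warned. Given $\alpha=\beta=\tfrac12$, it is warned with probability at least $1/2$. The gain over the baseline is at least $\tfrac16\cdot\tfrac12\cdot\tfrac1{12}=\tfrac1{144}$, so the VoI is at least $1/288$.

#### 4.4.3 Counting the values

Every decision has at most three actions. A hidden vertex has at most two sealed bits, a ternary relay register and a copied flag, giving at most 24 values.

Any other chance vertex besides $Y$ has at most a relay register and the registers $\alpha,\beta,w_0$. The largest case is $A=T$ in case (ii). That vertex is a parent of $X$, so its relay register is binary, and it has at most $2\cdot2\cdot3\cdot2=24$ values. This proves Theorem 4. ∎

### 4.5 Making the observation almost indispensable

For Theorem 5 we use a larger group. The noise encodes the dials, so that $Y$ reads them exactly if $\Delta=0$, and almost certainly rejects otherwise. The outcome can then demand that $X$ reproduce $\alpha$, in case (i), or evaluate a privately observed affine function at $\alpha$, in case (ii).

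A reduced policy has two options. On small boxes, $b$ says too little about $\alpha$ for $X$ to do its task. On large boxes, the sum of the shares is too spread out for $\Delta=0$ to be likely. The full proof is in Appendix A.

## 5 Limits to further improvement

### 5.1 Two actions do not suffice

The graph $\mathcal G_0$ from the introduction appears in CLE's Figure 7, where they show that one particular binary model fails to be a witness. It satisfies (A)–(C), through the paths $Z\to W\leftarrow U\to Y$, $W\leftarrow U\to Y$ and $B\leftarrow W\leftarrow U\to Y$. We now bound all of its models.

**Theorem 10.** *Consider any model on $\mathcal G_0$ in which $X$ has $q$ actions, the other domains being arbitrary. If $q\le2$, then $Z$ is immaterial for $X$. In general, the VoI is at most $1-q^{-1/2}$.*

The idea is that a large $B$ can choose on behalf of $X$, while a small $B$ can be guessed.

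*Proof.* Let $B$ have $m$ actions. Fix an optimal deterministic policy, with rule $\pi_X(z,b)$ at $X$.

The decision $B$ can compute the action that $X$ would take. Split $\mu^*$ into nonnegative contributions according to that action, and keep the $\min\{m,q\}$ actions that contribute most. Let $B$ name the action whenever it is one of these, and let $X$ obey. This gives $\mu^-\ge\min\{1,m/q\}\,\mu^*$.

Next put $y(x,u)=\mathbb E[Y\mid x,u]\ge0$. Since $Z$ and $U$ are independent,

$$\mu^*\le\sum_b\mathbb E\,y(\pi_X(Z,b),U)\le m\max_x\mathbb E\,y(x,U)\le m\,\mu^-.$$

If $q\le2$, then $m\ge q$ or $m=1$, so $\mu^-=\mu^*$. In general, the better of the two bounds gives $\mu^-\ge\mu^*/\sqrt q$. ∎

So the number of actions in Theorem 4 is optimal. A VoI of $1-\varepsilon$ requires $q\ge\varepsilon^{-2}$, even with $d=2$. For bounded $d$, the polynomial dependence in Theorem 5 is therefore optimal up to its exponent.

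### 5.2 Three chance values do not give a uniform bound

In the relay SCM, a fork may have to hold both its own random bit and a relayed bit. This takes four values. We show that three cannot do the same job along a long path.

The graph $\mathcal G_n$ has decisions $B_1,\dots,B_n,X$. Writing $U_0=Z$, its edges are

$$U_{j-1}\to W_j\leftarrow U_j,\quad W_j\to B_j\quad(1\le j\le n),\qquad B_j\to U_{j+1}\quad(1\le j<n),$$

$$Z\to X\leftarrow B_n,\qquad X\to Y\leftarrow U_n.$$

Condition (A) is clear. The path $Z\to W_1\leftarrow U_1\to\cdots\to W_n\leftarrow U_n\to Y$ gives (B) and (C) for $Z$, and its final segments give (C) for each $W_j$. For (B) at $W_j$, follow $W_j\leftarrow U_j$ by a directed path to $Y$ that avoids $W_j$ and $B_j$. The path $B_n\leftarrow W_n\leftarrow U_n\to Y$ gives both conditions for $B_n$.

**Theorem 11.** *In every model on $\mathcal G_n$ in which each of $U_1,\dots,U_n$ has at most three values, the VoI of $Z$ for $X$ is $O(n^{-1/6})$. The implied constant is absolute, and the other domains are arbitrary.*

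Making two consecutive decisions constant cuts the dependence of the chain on $Z$. We show that this can be done cheaply somewhere. Roughly, two distributions on three points must overlap unless one is nearly a point mass. Persistent overlap makes the chain forget its past. A near point mass on a favourable value lets the decisions restart it. The proof is in Appendix B.

On $\mathcal G_n$, the construction of Section 4.4.1 applies with $T=Y$. It gives each $U_j$ one sealed bit and at most one relay bit. So for this family, the number of hidden values needed to keep the VoI bounded away from zero is exactly four.

### 5.3 Neither link can be dropped

**Proposition 12.** *Neither part of Definition 2 alone implies that $Z$ can be material for $X$, even in graphs where (A) and (B) hold throughout.*

*Proof.* First take $Z\to X\to Y$ and $Z\to Y$, where $Z$ is a decision with no contexts, as in CLE's Figure 2. Part 2 holds with $T=Y$, and (A) and (B) hold. Under a deterministic policy $Z$ is constant, so it is immaterial.

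Next take chance roots $Z,N$ and decisions $X,X',X''$, with

$$\mathbf C_X=\{Z,N\},\qquad\mathbf C_{X'}=\{Z,X\},\qquad\mathbf C_{X''}=\{N\},\qquad \mathrm{Pa}(Y)=\{Z,X',X''\}.$$

Part 1 and (A) hold. The paths $Z\to Y$, $N\to X''\to Y$, $N\to X\to X'\to Y$ and $X\leftarrow N\to X''\to Y$ give (B).

The root $N$ has only decision children. So in an optimal deterministic policy, every rule can replace it by its most favourable value. Then $X$ is a function of $Z$, which its only child $X'$ can compute. Hence $X$ can be made constant without loss. ∎

## 6 Conclusion

Under CLE's conditions, and more generally under the two-link condition, materiality has witnesses whose domain sizes and guaranteed value do not depend on the graph. Three actions are sufficient, and in the worst case necessary. With larger domains, still independent of the graph, the observation can account for almost all of the utility.

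Two quantitative gaps remain. The number of chance values needed for a graph-independent positive VoI lies between 4 and 24. When $X$ may have arbitrarily many contexts, the domain size needed for a VoI of $1-\varepsilon$ lies between $\varepsilon^{-2}$ and $(1/\varepsilon)^{O(\varepsilon^{-2})}$. The two-link condition is a sufficient condition, and we do not claim that it is a complete criterion for materiality.

## Appendix A: Proof of Theorem 5

Put $L=\lceil2/\varepsilon\rceil$ and $K=L^{\min\{d,L^2\}}$. By Bertrand's postulate, choose a prime $p=O(K^2L^2)$ with $\sqrt{p-1}\ge5KL$. Let $\Gamma=(\mathbb F_p^2)^3$.

### A.1 Two auxiliary lemmas

Encode $s\in\mathbb F_p$ as $\mathrm{enc}(s)=(r,\,r^3+sr)$, where $r$ is uniform on $\mathbb F_p^*$. Define $\mathrm{dec}(v_1,v_2)=(v_2-v_1^3)/v_1$, with decoding failing if $v_1=0$. Then $\mathrm{dec}(\mathrm{enc}(s))=s$. The polynomial is the one used by Cramer et al. (2008).

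**Lemma 13.** *For all $s,s'\in\mathbb F_p$ and all nonzero $e\in\mathbb F_p^2$, we have $P(\mathrm{dec}(\mathrm{enc}(s)+e)=s')\le2/(p-1)$.*

*Proof.* The event implies

$$-3e_1r^2+(s-s'-3e_1^2)\,r+(e_2-e_1^3-s'e_1)=0.$$

If $e_1\ne0$, the leading coefficient is nonzero, since $p>3$. If $e_1=0$, the constant term is $e_2\ne0$. In either case there are at most two roots. ∎

**Lemma 14.** *If $w$ is uniform on a box in $\Gamma^k$ with more than $K$ points, and $k\le d$, then $\sum_iw_i$ takes each value with probability at most $1/L+1/p$.*

*Proof.* If some side has more than $L$ points, condition on the other coordinates. Otherwise, more than $\min\{d,L^2\}$ sides have at least two points. Since $k\le d$, we can select $\ell=L^2$ such sides. Condition on the remaining coordinates.

A uniform element of a selected side can be drawn by first choosing a uniform two-element subset, then one of its elements. Condition on these subsets, whose differences $h_1,\dots,h_\ell$ are nonzero. For uniform $\theta\in\mathbb F_p^6$, each $\langle\theta,h_i\rangle$ is uniform on $\mathbb F_p$. By Fourier inversion and Hölder's inequality, each value of the sum has probability at most

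$$\mathbb E_\theta\prod_{i=1}^{\ell}\left|\cos\frac{\pi\langle\theta,h_i\rangle}{p}\right|\le\frac1p\sum_{|a|<p/2}\left|\cos\frac{\pi a}{p}\right|^\ell\le\frac1p+\int_{\mathbb R}e^{-\pi^2\ell t^2/2}\,dt\le\frac1p+\frac1{\sqrt\ell}.$$

Here we used $|\cos\pi t|\le e^{-\pi^2t^2/2}$ for $|t|\le1/2$. ∎

### A.2 The model

Use the relay SCM without abstention. Let $\alpha$ be uniform on $\mathbb F_p^*$, write $\beta=(\beta_0,\beta_1)$, and put

$$\xi_1=(\mathrm{enc}(\alpha),0,0),\qquad\xi_2=(0,\mathrm{enc}(\beta_0),\mathrm{enc}(\beta_1)),$$

with three independent encodings. The action of $X$ is a pair $(R_X,y)\in\Gamma\times\mathbb F_p$. If $Z$ is a decision, its action set is also $\Gamma\times\mathbb F_p$.

The outcome decodes the three blocks of $D$ as $\hat\alpha,\hat\beta_0,\hat\beta_1$. It is $0$ if any decoding fails, or if $\hat\alpha\hat\beta_1=0$. Subject to this, we complete the model as follows.

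- **Case (i).** The value $y$ is copied to $T$, which sets $\beta=(y,y)$. We let $Y=1$ exactly when $\hat\alpha=\hat\beta_0=\hat\beta_1$. The *task* is the event $y=\alpha$.
- **Case (ii).** The dial $\beta$ is uniform on $\mathbb F_p\times\mathbb F_p^*$, and $y$ is the payload at $X$. Let $y'$ be the payload at $Y$. We let $Y=1$ exactly when $y'=\hat\beta_0+\hat\beta_1\hat\alpha$. The *task* is the event $y'=\beta_0+\beta_1\alpha$.

A hidden vertex has at most three registers in $\Gamma$ and one in $\mathbb F_p$, so it has at most $p^{19}$ values. All other vertices have fewer. By the choice of $p$, this gives the claimed size bound.

With the edge, $X$ learns $\alpha$, either directly or from the second coordinate of $Z$. It can then perform the task. If all decisions relay honestly and copy the payload, $Y=1$ surely. So $\mu^*=1$.

### A.3 Bounding reduced policies

Fix a deterministic reduced policy, and condition on the shares fixed in Lemma 9. If $Y=1$, then either $\Delta\neq0$, or $\Delta=0$ and the task is performed. We bound three events that cover these possibilities.

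*First, $Y=1$ and $\Delta\ne0$.* By Lemma 8, the encoding noise is independent of $\Delta$ and the open values. Condition on these, and choose a block in which $\Delta$ is nonzero. Given the other two decoded values, at most one decoded value of this block yields $Y=1$. By Lemma 13, the event has probability at most $2/(p-1)$.

*Second, $\Delta=0$ and $|Q(\alpha,b)|>K$.* Given $(\alpha,b)$ and the dial draws at $T$, the register $R_Y$ is fixed and $w$ is uniform on the box. By Lemma 14, the event has probability at most $1/L+1/p$.

*Third, $\Delta=0$, the task is performed, and $|Q(\alpha,b)|\le K$.* In case (i), $y$ is a function of $b$, so for each $b$ the task holds for at most one $\alpha$. By (3), the probability is at most $K/(p-1)$.

In case (ii), number the points of each box that has at most $K$ points. Fix $b$ and an index $\iota\le K$, and take $w$ to be the $\iota$th point of $Q(\alpha,b)$, whenever that point is defined. By Lemma 9, the event requires

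$$w_0=\gamma(\alpha,x),\qquad\beta_0+\beta_1\alpha=\gamma'(\alpha,x),\qquad\text{where }x=x(\beta,w_0),\tag{5}$$

for some functions $\gamma,\gamma'$ and $x$.

Let $n_x$ be the number of pairs $(\beta,w_0)$ mapped to the action $x$, and let $s_{x,\alpha}$ of them satisfy (5) at $\alpha$. Two distinct pairs counted by $s_{x,\alpha}$ have the same $w_0$. They therefore have different affine functions, which agree at no other value of $\alpha$. Hence $\sum_\alpha s_{x,\alpha}(s_{x,\alpha}-1)\le n_x^2$. By the Cauchy–Schwarz inequality,

$$\sum_\alpha s_{x,\alpha}\le(p-1)+\sum_\alpha\max\{s_{x,\alpha}-1,0\}\le(p-1)+n_x\sqrt{p-1}.$$

There are $p|\Gamma|$ actions and $p(p-1)|\Gamma|$ pairs. So (5) holds for at most a fraction $1/(p-1)+1/\sqrt{p-1}$ of the triples $(\alpha,\beta,w_0)$. Summing over $b$ and $\iota$, with weight $|\Gamma|^{-k}$ each, bounds the third event by $2K/\sqrt{p-1}$. This bound also covers case (i).

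Altogether,

$$\mu^-\le\frac2{p-1}+\frac1L+\frac1p+\frac{2K}{\sqrt{p-1}}\le\frac1L+\frac{5K}{\sqrt{p-1}}\le\frac2L\le\varepsilon.\qquad∎$$

## Appendix B: Proof of Theorem 11

Fix $0<\eta<1/2$, and put $\delta=\eta^3/4$ and $\ell=2+2\lceil4\eta^{-3}\rceil$. We will show that the VoI is at most $2\eta$ whenever $n\ge2+\ell\lceil1/\delta\rceil$. This threshold is $O(\eta^{-6})$, so the theorem follows.

### B.1 Resetting the chain

Fix an optimal deterministic policy, and a value $z^*$ with $\mathbb E[Y\mid Z=z^*]\ge\mu^*$. Let $\pi^\circ$ be the reduced policy obtained by having $X$ always act as though $Z=z^*$.

Under $\pi^\circ$, the variables $W_{j+1},B_{j+1},U_{j+2},\dots,Y$ are generated from $(U_j,U_{j+1})$ with no further reference to the past. For $1\le j\le n-1$, let $g_j(u,v)$ be the expected outcome when this process starts from $(U_j,U_{j+1})=(u,v)$. The conditional distributions define $g_j$ for all pairs, including those of probability zero.

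For $j\ge2$, let $\mathcal K_j$ be the set of distributions $P(U_j\mid B_{j-1}=b)$, as $b$ varies. Making $B_{j-1}$ and $B_j$ constant in $\pi^\circ$ gives another reduced policy, which we call a *reset*. Hence, for $2\le j\le n-1$,

$$\mu^-\ge\sum_{u,v}\kappa(u)\kappa'(v)\,g_j(u,v)\qquad\text{for all }\kappa\in\mathcal K_j,\ \kappa'\in\mathcal K_{j+1}.\tag{6}$$

Define

$$M_j=\max_{u,v}g_j(u,v),\qquad h_j(u)=\max_{\kappa'\in\mathcal K_{j+1}}\sum_v\kappa'(v)g_j(u,v).$$

Each value $g_{j-1}(t,u)$ is a convex combination of the sums that define $h_j(u)$. Therefore

$$g_{j-1}(t,u)\le h_j(u)\le M_j,\qquad M_{j-2}\le\max_{\kappa\in\mathcal K_j}\sum_u\kappa(u)h_j(u),\tag{7}$$

where the second statement applies the same observation twice. Conditioning on $Z=z^*$ gives $\mu^*\le M_1$. Thus $\mu^*\le M_1\le\dots\le M_{n-1}\le1$.

By the choice of $n$, there is an $s\ge1$ with $s+\ell\le n-1$ and $M_{s+\ell}-M_s\le\delta$. Put $M=M_{s+\ell}$. For $j\le s+\ell$, define the *deficits*

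$$d_j(u,v)=M-g_j(u,v),\qquad a_j(u)=M-h_j(u),$$

which lie in $[0,1]$. Call a value $u$ of $U_j$ *good* if $a_j(u)\le\eta$, and *bad* otherwise. Let $J=\{s+3,\dots,s+\ell\}$.

### B.2 Finding a cheap reset

**Case 1: for some $j\in J$, some $\kappa\in\mathcal K_j$ gives mass at least $1-\eta$ to a good value $u$.**

Use $\kappa$ in (6), together with the distribution that attains $h_j(u)$. The expected deficit is at most $2\eta$. So $\mu^-\ge M-2\eta\ge\mu^*-2\eta$.

**Case 2: Case 1 fails, and $U_{j+1}$ has a bad value for some $j+1\in J$.**

By (7), some $\kappa\in\mathcal K_j$ has $\sum_u\kappa(u)a_j(u)\le\delta$. Call $u$ *typical* if $a_j(u)\le\eta^2/2$. By Markov's inequality, $\kappa$ gives mass at most $\eta/2$ to the other values.

For typical $u$, let $\kappa'_u$ attain $h_j(u)$, so that

$$\sum_v\kappa'_u(v)\,d_j(u,v)\le\eta^2/2.\tag{8}$$

By (7), $d_j(u,v)\ge a_{j+1}(v)$. So $\kappa'_u$ gives mass at most $\eta/2$ to bad values.

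The variable $U_{j+1}$ has at most two good values. Since Case 1 fails, each has mass less than $1-\eta$ under $\kappa'_u$. So there are exactly two, and each has mass greater than $\eta/2$. Now (8) gives $d_j(u,v)\le\eta$ for every typical $u$ and every good $v$.

Use $\kappa$ and $\kappa'_{u_0}$ in (6), for any typical $u_0$. The expected deficit is at most $\eta/2+\eta/2+\eta$. Again $\mu^-\ge\mu^*-2\eta$.

**Case 3: Case 1 fails, and all values of $U_j$ are good for every $j\in J$.**

For $j\in J$, no member of $\mathcal K_j$ gives mass $1-\eta$ or more to a single value. Each therefore gives mass at least $\eta/2$ to two different values. Any two pairs in a set of at most three points intersect. So any two members of $\mathcal K_j$ can be coupled to agree with probability at least $\eta/2$.

Run the process from two arbitrary values of $(U_{s+1},U_{s+2})$, using such a coupling at each $j\in J$. Once two consecutive $U$ variables agree, the runs can be kept identical. The probability that this never happens is at most

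$$(1-\eta^2/4)^{(\ell-2)/2}\le e^{-1/\eta}\le\eta.$$

So any two values of $g_{s+1}$ differ by at most $\eta$. Their maximum is $M_{s+1}\ge\mu^*$. Applying (6) at $j=s+1$ gives $\mu^-\ge\mu^*-\eta$.

In every case, $\mu^*-\mu^-\le2\eta$. ∎
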